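\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,booktabs,float,algorithm,algpseudocode,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Counter Algorithms for Frequency Estimation\\ under Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Item frequencies in a data stream are usually estimated in one of two ways. Counter algorithms such as Misra--Gries store a few items explicitly, and their error is governed by the $\ell_1$ norm of the tail of the frequency vector. Count-Sketch has an error governed by the smaller $\ell_2$ norm, but it divides its space among $k$ hash functions in order to fail with probability $e^{-k}$. Aamand, Indyk and Vakilian (2019) showed that on Zipfian inputs this confidence is paid for in accuracy.

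In this paper we determine what randomized counter algorithms can achieve, for every frequency vector $f$. Up to constant factors and an additive term that is polylogarithmic in the usual range of $k$, the number of counters needed for error $\Delta$ and failure probability $e^{-k}$ is
\[
\sum_i \min\bigl\{1,\ f_i/\Delta,\ kf_i^2/\Delta^2\bigr\}.
\]
Each item thus costs the smaller of what it costs Misra--Gries and what it costs Count-Sketch. The upper bound is attained by one short algorithm that does not know $f$, never overestimates, and has constant amortized update time. The same sum is a lower bound on the number of bits used by any streaming algorithm.

For Zipfian frequencies $f_i=1/i$ and $B$ counters, the optimal error is $\Theta(\log(2k)/B)$, against $O(k/B)$ for Count-Sketch. The optimal error on all items at once is $\Theta(\log\log B/B)$, against the previous $O(\log B/B)$.
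\end{abstract}

\section{Introduction}

In the frequency estimation problem we read a stream of items once, keep a small summary, and are then asked for an estimate $\tilde f_x$ of the number $f_x$ of times an item $x$ occurred. Two families of summaries are in common use. \emph{Counter algorithms}, such as Misra--Gries (MG)~\cite{MG82} and Space-Saving~\cite{MAE05}, store $B$ items with a count for each. \emph{Sketches}, such as Count-Min (CM)~\cite{CM05} and Count-Sketch (CS)~\cite{CCF02}, hash all items into $B$ shared buckets. The error of MG, Space-Saving and CM depends on the sum of the small frequencies, while that of CS depends on the sum of their squares. On heavy-tailed data this can make CS much more accurate.

Motivated by the learned sketches of Hsu et al.~\cite{HIKV19}, Aamand, Indyk and Vakilian~\cite{AIV19} asked how accurate the sketches are on a given frequency distribution. For the Zipfian distribution $f_i=1/i$ on $n$ items, with $k>1$ hash functions and $B$ buckets in total, they proved that the expected error is $\Theta(k\log(kn/B)/B)$ for CM. For CS it is $\sqrt k/B$, up to a factor of $O(\log k)$. So the hash functions that are added to make a sketch reliable also make it less accurate.

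Their analysis concerns two particular algorithms, and it raises a more basic question. Given the frequency distribution, the number of counters and the required confidence, what is the smallest possible error? In particular, must an algorithm with the accuracy of CS pay as much as CS does for confidence?

\subsection{Our results}

We answer these questions for counter algorithms on streams without deletions, and for every frequency vector $f_1\ge f_2\ge\cdots$. For $k\ge1$ define
\begin{equation}\label{eq:cost}
\cost_k(f,\Delta)=\sum_i\min\Bigl\{1,\frac{f_i}{\Delta},\frac{kf_i^2}{\Delta^2}\Bigr\},
\qquad
\Delta_k(f,B)=\inf\{\Delta>0:\cost_k(f,\Delta)\le B\}.
\end{equation}
A stream is \emph{dominated by $f$} if its $i$th largest frequency is at most $f_i$ for all $i$. Let $\OPT_k(f,B)$ be the smallest error that a randomized algorithm with $B$ counters can guarantee with probability $1-e^{-k}/4$, for each item and each stream dominated by $f$. The algorithm may be designed with knowledge of $f$.

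\begin{theorem}\label{thm:main}
There is a constant $C$ such that for every frequency vector $f$ with $\|f\|_1\le N$, every $B\ge C\log^3N$ and every $1\le k\le B/(C\log N)$,
\[
\tfrac14\min\{f_1,\Delta_k(f,37B)\}\ \le\ \OPT_k(f,B)\ \le\ C\min\{f_1,\Delta_k(f,\lfloor B/40\rfloor)\}.
\]
The upper bound is attained by an algorithm that is given only $B$, $k$ and $N$.
\end{theorem}

To reach error $O(\Delta)$, the standard analyses charge item $i$ about $\min\{1,f_i/\Delta\}$ counters in MG and $k\min\{1,f_i^2/\Delta^2\}$ buckets in CS. The cost in~\eqref{eq:cost} takes the smaller charge \emph{separately for each item}, so it can be far below both totals. We call our algorithm Randomized Misra--Gries (RMG). Our bounds have the following consequences.

\begin{itemize}
\item \emph{An $\ell_2$ guarantee from counters alone.} With $O(B)$ counters, RMG has error $O(\sqrt{k/B}\,\|f_{-B/2}\|_2)$ with probability $1-e^{-k}$, where $f_{-s}$ is $f$ without its $s$ largest entries. The corresponding bound for CS removes only about $B/k$ entries. RMG also never overestimates, and its amortized update time does not grow with $k$.
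\item \emph{Tight bounds for Zipfians.} RMG has the expected error of the best Count-Sketch, and its dependence on $k$ is exponentially better (Table~\ref{tbl:results}). Estimating all frequencies to within a constant fraction of the $s$th largest takes $\Theta(s\log\log s)$ counters, once $s$ is at least polylogarithmic.
\item \emph{Optimal weighted error for every $f$.} For the objective $\sum_if_i|f_i-\tilde f_i|$ of~\cite{HIKV19,AIV19}, RMG is optimal among counter algorithms that never overestimate, up to constant factors in error and space (Corollary~\ref{cor:weighted}).
\item \emph{Near-optimality among all algorithms.} Every streaming algorithm needs $\Omega(\cost_k(f,\Delta))$ bits (Theorem~\ref{thm:bits}).
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|lll}
\toprule
& One item, expected & One item, failure $e^{-k}/4$ & All items\\
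\midrule
\textsf{Misra--Gries}~\cite{BICS10} & $O\bigl(\frac{\log n}{B}\bigr)$ & $O\bigl(\frac{\log n}{B}\bigr)$ & $O\bigl(\frac{\log n}{B}\bigr)$\\
\textsf{Count-Sketch}~\cite{CCF02,AIV19} & $\Theta\bigl(\frac1B\bigr)$ & $O\bigl(\frac kB\bigr)$ & $O\bigl(\frac{\log n}{B}\bigr)$\\
\textsf{BPTree}~\cite{BCI17} & & & $O\bigl(\frac{\log B}{B}\bigr)$\\
\midrule
\textsf{RMG} & $O\bigl(\frac1B\bigr)$ & $O\bigl(\frac{\log(2k)}{B}\bigr)$ & $O\bigl(\frac{\log\log B}{B}\bigr)$\\
\textsf{Any counter algorithm} & $\Omega\bigl(\frac1B\bigr)$ & $\Omega\bigl(\frac{\log(2k)}{B}\bigr)$ & $\Omega\bigl(\frac{\log\log B}{B}\bigr)$\\
\bottomrule
\end{tabular}
\caption{Error with $B$ counters or words on streams dominated by $f_i=1/i$, $i\in[n]$, in the parameter range of Theorem~\ref{thm:zipf}. Each algorithm is tuned for each column. The last two rows are proved in this paper.}\label{tbl:results}
\end{table}

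The results have three limitations. Unlike the sketches, RMG does not support deletions. Our analysis needs $B=\Omega(\log^3N)$, and we do not know whether this is necessary. Finally, as in~\cite{AIV19}, we measure space in counters. Against algorithms that work with individual bits, we prove optimality only up to the word length.

\subsection{Related work}

Berinde et al.~\cite{BICS10} proved the $\ell_1$ tail guarantee for deterministic counter algorithms. Demaine, L\'opez-Ortiz and Munro~\cite{DLM02} gave worst-case lower bounds for counter algorithms and a stronger algorithm for randomly ordered streams. Minton and Price~\cite{MP14} refined the analysis of CS. The Zipfian analysis of~\cite{AIV19} has been continued for new sketches~\cite{ACN23}, for MG~\cite{ACG25} and for the heavy hitter oracle itself~\cite{SB26}.

The ingredients of RMG have a history. Admitting an item at random and then counting it exactly is due to Gibbons and Matias~\cite{GM98} and Estan and Varghese~\cite{EV03}. Evicting an item when its age reaches its count is the rule of MG, in the form used by Lossy Counting~\cite{MM02}. The closest algorithm is the randomized admission policy of Ben Basat et al.~\cite{BEFK17}. It admits an item to Space-Saving with probability inversely proportional to the smallest counter, and we use the same idea to set our admission probability. Their analysis of top-$k$ identification assumes independent draws from a fixed distribution.

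Sampling has also been used for $\ell_2$ heavy hitters. Jayaram, Woodruff and Zhou~\cite{JWZ24} handle arbitrary orders, with a space overhead polynomial in $1/\eps$ and $\log N$. Braverman, Garg and Woodruff~\cite{BGW20} and Velusamy and Yu~\cite{VY25} obtain optimal space when the order is random or partially random. The observation that sampling an item and then checking it costs time proportional to $f_i^2$ appears in~\cite{VY25}. For arbitrary orders, BPTree~\cite{BCI17} uses random signs to find the $\ell_2$ heavy hitters in $O(\eps^{-2}\log(1/\eps))$ words, with update time $O(\log(1/\eps))$. Kamath, Price and Woodruff~\cite{KPW21} proved worst-case lower bounds for small failure probabilities. In Theorem~\ref{thm:bits} we borrow their idea of giving the heavy item to only some of the players.

\subsection{Our techniques}

\subparagraph*{Upper bound.} Run MG, but admit a new item only with probability $p$, and call each decrement of all counters a \emph{tick}. Item $i$ enters the table with probability at most $\min\{1,pf_i\}$ and stays for at most $f_i$ ticks. With $p=k/\Delta$, the average occupancy over $\Delta$ ticks is therefore at most $\cost_k(f,\Delta)$ in expectation. If we tick only when the table is crowded, there are $O(\Delta)$ ticks. All but $O(\Delta)$ occurrences of an item $x$ are then \emph{safe}: if $x$ is admitted there, it stays. So $x$ should lose only $O(\Delta+k/p)=O(\Delta)$ occurrences.

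This argument is wrong as it stands, because admitting $x$ changes the ticks. Suppose that $k=1$, that we tick when the table overflows, and that $B$ items of frequency $\Delta$ have filled it. Every admission of a new item then causes a tick that evicts it, and it loses about $\Delta^2$ occurrences.

We avoid this by triggering ticks from a sparse random sample of the table, made of anonymous \emph{timers}. A stored item gets a new chance to start a timer only when its age doubles. This is often enough for the timers to track the occupancy. It is also rare enough that most admissions of $x$ never affect the ticks, and each remaining one reveals only one bit about $x$. We can then take a union bound over everything the ticks could depend on, as in description-length arguments for adaptive data analysis~\cite{DFH15}.

\subparagraph*{Lower bounds.} We divide the items into batches of similar frequency and present one batch at a time. A heavy item hides in every batch by imitating its members. To notice it, a counter algorithm must happen to keep it at the end of a batch. Choosing the batch sizes optimally gives the sum in~\eqref{eq:cost}. For general algorithms we use the same batches and a likelihood ratio argument.

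\subsection{Structure of the paper}

Section~\ref{sec:prelim} defines the model and the algorithm. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} proves the lower bounds and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:zipf} specializes the results to Zipfians, and Appendix~\ref{app:alpha} treats other exponents.

\section{Preliminaries}\label{sec:prelim}

The stream is fixed before the algorithm tosses its coins, and its length is at most a known bound $N\ge2$. In the analysis we name the items that occur $1,\dots,n$, so that $f_1\ge\dots\ge f_n\ge1$. Items that do not occur may also be queried. A word holds an item or $O(\log N)$ bits. We write $[E]$ for the indicator of an event $E$.

\subparagraph*{Counter Algorithms.} An algorithm with $B$ counters stores at most $B$ items between consecutive stream elements. It may store the current element and discard stored items. Its only other access to items is to test whether the current element, or the query, equals a stored item. In the lower bounds we allow it unlimited further memory, time and randomness. We regard all its coins as tossed in advance, so all items that are not stored at the end receive the same estimate.

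\subparagraph*{Estimation Error.} The error on $x$ is $|f_x-\tilde f_x|$, and the \emph{weighted error} is $\sum_if_i|f_i-\tilde f_i|$. The objective in~\cite{AIV19} is the weighted error divided by $\|f\|_1$.

\subparagraph*{The Cost Function.} The function $\cost_k(f,\Delta)$ is continuous and nonincreasing in $\Delta$, is nondecreasing in each $f_i$, and equals $n$ for $\Delta\le1$. Hence $\Delta_k(f,B)=0$ if $n\le B$. Otherwise $\Delta_k(f,B)>1$ and the cost at this point is exactly $B$. The $B/2$ largest items contribute at most $B/2$ to the cost, so
\begin{equation}\label{eq:tail}
\Delta_k(f,B)\le\min\Bigl\{\frac2B\|f_{-B/2}\|_1,\ \sqrt{\frac{2k}{B}}\,\|f_{-B/2}\|_2\Bigr\}.
\end{equation}

\subparagraph*{Zipfian Distribution.} We take $f_i=\lceil A/i\rceil$ for $i\in[n]$, where $A\ge n$, and state errors in units of $A$. This agrees with the normalization $f_i=1/i$ of~\cite{AIV19}.

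\subparagraph*{Randomized Misra--Gries.} The algorithm is shown as Algorithm~\ref{alg}. It keeps a clock $\tau$, and an increment of $\tau$ is a \emph{tick}. Each stored item $y$ has a \emph{count} $c_y$ and an admission time $a_y$. Its \emph{age} is $\tau-a_y$. A timer consists only of its expiry time. The estimate $\tilde f_x$ is $c_x$ if $x$ is stored and $0$ otherwise.

\begin{algorithm}[H]
\caption{Randomized Misra--Gries}\label{alg}
\begin{algorithmic}[1]
\Procedure{RMG}{$B,k,N$}
\State $L\gets\lfloor\log_2N\rfloor+2$, \ $\tau\gets1$
\For{each stream element $y$}
  \State $t\gets$ the largest power of two that is at most $\tau$
  \If{$y$ is stored} $c_y\gets c_y+1$
  \Else{} with probability $\min\{1,k/t\}$: store $y$, set $c_y\gets1$ and $a_y\gets\tau$, and call \textsc{Lease}$(1)$
  \EndIf
  \While{there are at least $2B/L$ timers}\label{line:while}
    \State $\tau\gets\tau+1$
    \State delete the timers that expire at $\tau$, and evict every $z$ with $\tau-a_z=c_z$
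    \State call \textsc{Lease}$(\tau-a_z)$ for every stored $z$ with $\tau-a_z\in\{1,2,4,\dots\}$
  \EndWhile
\EndFor
\EndProcedure
\Procedure{Lease}{$\ell$}
\State with probability $1/(10L)$, start a timer that expires at $\tau+\ell$
\EndProcedure
\end{algorithmic}
\end{algorithm}

A \emph{residence} of an item lasts from an admission until the next eviction of that item, or until the end of the stream. A call \textsc{Lease}$(\ell)$ at clock value $v$ creates a \emph{lease} of length $\ell$, whether or not it starts a timer. The lease is \emph{live} from its creation until the clock reaches $v+\ell$, even if the item is evicted earlier. The following facts are immediate from the algorithm.
\begin{enumerate}
\item[(F1)] A stored item has a live lease, and a residence creates at most $L$ leases.
\item[(F2)] If a residence starts at clock value $a$ and has final count $c$, its leases are live on disjoint subintervals of $[a,a+2c)$. If it ends by eviction, it ends at clock value exactly $a+c$.
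\end{enumerate}

\section{Randomized Misra--Gries with Arbitrary Frequencies}\label{sec:upper}

The main theorem of this section bounds the whole tail of the error.

\begin{theorem}\label{thm:upper}
There is a constant $C_0$ such that the following holds for all integers $B\ge C_0\log^3N$ and all $k\ge1$. RMG can be run with $40B$ counters and $O(B)$ words in total. It never overestimates, and for every stream, every item $x$ and every $\lambda\ge1$,
\[
\Pr\bigl[f_x-\tilde f_x>C_0\lambda\,\Delta_k(f,B)\bigr]\le e^{-\lambda k}+e^{-B/(C_0\log N)}.
\]
\end{theorem}

We analyze the algorithm with unlimited space and impose the space bound at the end. The proof uses three lemmas. Each is a statement about the execution, and in each proof we generate the coins in the way that is most convenient.

Call an execution \emph{accurate} if, whenever the condition in line~\ref{line:while} is tested, it fails if at most $10B$ leases are live and holds if at least $40B$ leases are live.

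\begin{lemma}\label{lem:timers}
The execution is accurate with probability at least $1-(2N+1)^{2L}e^{-B/(3L)}$.
\end{lemma}
\begin{proof}
There are at most $L$ lease lengths and at most $2N$ leases of each length. For each length, toss $2N$ coins of bias $1/(10L)$ in advance, and let the $j$th lease of that length use the $j$th coin. Leases of equal length expire in the order in which they were created. So at any moment the live leases use one interval of coins for each length, and the number of timers is the number of heads in these intervals.

There are at most $(2N+1)^{2L}$ choices of intervals. Fix one and put $\mu=B/L$. If the intervals contain at most $10B$ coins, the expected number of heads is at most $\mu$. If they contain at least $40B$ coins, it is at least $4\mu$. In both cases the number of heads is on the wrong side of $2\mu$ with probability at most $e^{-\mu/3}$, by Theorem~\ref{thm:chernoff}. A union bound completes the proof.
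\end{proof}

Next we bound the number of ticks. This is where the cost function appears.

\begin{lemma}\label{lem:clock}
Suppose that $\Delta\ge1$ and $\cost_k(f,\Delta)\le B$, and let $T$ be the power of two in $[4\Delta,8\Delta)$. The probability that the execution is accurate and the clock reaches $2T$ is at most $e^{-B/3}$.
\end{lemma}
\begin{proof}
Give each stream position an independent uniform number in $[0,1]$, and admit an unstored item if this number is at most the current admission probability. Let $E_y$ be the event that some occurrence of $y$ has a number at most $2k/T$. Define the independent variables
\[
X_y=\begin{cases}1,&f_y>T/4,\\[2pt] \dfrac{2f_y}{5T}\,[E_y],&f_y\le T/4.\end{cases}
\]
They lie in $[0,1]$. Since $\Pr[E_y]\le\min\{1,2kf_y/T\}$ and $T\ge4\Delta$, the expectation of $X_y$ is at most the term of $y$ in~\eqref{eq:cost}. By Theorem~\ref{thm:chernoff}, $\Pr[\sum_yX_y\ge2B]\le e^{-B/3}$.

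Now suppose that the execution is accurate and the clock reaches $2T$. Consider the $T$ ticks that take it from $T$ to $2T$. Let $R_y$ be the number of leases of $y$ that are live just before a tick, summed over these ticks. By accuracy, $\sum_yR_y>10BT$. It suffices to show that $R_y\le5TX_y$.

By (F2), $R_y\le2f_y$. We also have $R_y\le5T$. Indeed, consider the residences of $y$ that start before the clock reaches $2T$. All but the last occupy disjoint clock intervals in $[1,2T)$, so their counts sum to less than $2T$ and they contribute at most $4T$. The last contributes at most $T$. This settles the case $f_y>T/4$.

If $f_y\le T/4$ and $R_y>0$, then by (F2) $y$ was admitted at a clock value greater than $T-2f_y\ge T/2$. The admission probability was then at most $2k/T$, so $E_y$ holds and $R_y\le2f_y=5TX_y$.
\end{proof}

Fix an item $x$. An occurrence of $x$ is \emph{missed} if $x$ is not stored when it arrives and is not admitted there. For a power of two $t$, \emph{epoch $t$} consists of the stream elements that arrive while $t\le\tau<2t$. Let $Y_t$ be the number of missed occurrences of $x$ in epoch $t$.

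\begin{lemma}\label{lem:miss}
For every integer $m\ge2t$, $\Pr[Y_t>m]\le2e^{-km/(4t)}$.
\end{lemma}
\begin{proof}
If $k\ge t$, nothing is missed, so assume that $p=k/t<1$. Condition on the execution up to the first arrival of the epoch, and number the occurrences of $x$ from that point on by $1,2,\dots$. Let $\mathcal E_m$ be the event that an occurrence with number in $(m,2m]$ belongs to the epoch and is missed. We will show that
\begin{equation}\label{eq:block}
\Pr[\mathcal E_m]\le e^{-pm/4}\qquad\text{for all integers }m\ge2t.
\end{equation}
This suffices. If $Y_t>m$, then one of $\mathcal E_m,\mathcal E_{2m},\mathcal E_{4m},\dots$ occurs. With $z=e^{-pm/4}$, this has probability at most $z+z^2+z^4+\dots\le2z$ if $z\le1/2$, and otherwise the lemma is trivial.

\emph{The coins.} Independently for each remaining stream position, \emph{mark} it with probability $p$ and attach to it $L$ coins of bias $1/(10L)$. During the epoch, an unstored item is admitted exactly at the marked positions, and the leases of a residence use the coins attached to its first position. Residences already in progress use separate coins.

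Call an occurrence of $x$ \emph{loud} if it is marked and at least one of its coins is heads. This has probability at most $p/10$. Condition on the marks and coins of all other items, on the coins of the residences in progress, and on the set of loud occurrences together with their coins. The remaining occurrences of $x$ are then marked independently, each with probability at least $0.9p$. A residence that starts at one of them never starts a timer.

\emph{The possible clocks.} Let $Q$ be the set of loud occurrences among the first $2m$, and let $A\subseteq Q$ consist of those at which $x$ is admitted during the epoch. Under our conditioning, $A$ determines the clock until occurrence $2m$ arrives, the epoch ends or the stream ends. To see this, simulate the algorithm while ignoring all residences of $x$ except the one initially in progress, if any, and those that start in $A$. The ignored residences start no timers. The clock depends only on the timers. The behavior of the other items, and the course of a residence once it has started, depend only on the clock and the fixed randomness. By induction over the steps, the simulation therefore has the same timers and the same clock as the execution.

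\emph{Safe occurrences.} Fix one of the at most $2^{|Q|}$ possible values $A_0$ of $A$, and consider the clock that it determines. Let $m'\le2m$ be the number of occurrences among the first $2m$ that belong to the epoch, and let $\tau_i$ be the clock value when occurrence $i$ arrives. If $m'\le m$, then $\mathcal E_m$ cannot occur together with $A=A_0$, so assume that $m'>m$. Put $h_i=i-\tau_i$, and call $i\le m'$ \emph{safe} if $h_j>h_i$ for all $j\in(i,m']$.

The sequence $h_i$ increases by at most $1$ in each step. So for each integer $v\in[h_1,h_{m'}]$, the last index $i$ with $h_i\le v$ satisfies $h_i=v$ and is safe. Hence at most $\tau_{m'}-\tau_1<t$ indices are unsafe, and at least $m-t\ge m/2$ of the first $m$ are safe.

Suppose that $A=A_0$ and that a safe occurrence $i\le m$ is marked. Then $x$ is stored once this occurrence has been counted, and its count exceeds its age by at least $1$. Each later occurrence raises this difference by $1$, each tick lowers it by $1$, and $x$ is evicted only if it reaches $0$. When occurrence $j\in(i,m']$ arrives, the difference is at least
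\[
1+(j-1-i)-(\tau_j-\tau_i)=h_j-h_i\ge1.
\]
So $x$ remains stored and $\mathcal E_m$ does not occur.

Thus the event $\mathcal E_m\cap\{A=A_0\}$ requires a fixed set of at least $m/2$ occurrences to be unmarked. Its conditional probability is at most $e^{-0.45pm}$. Summing over $A_0$ and removing the conditioning gives
\[
\Pr[\mathcal E_m]\le\E\bigl[2^{|Q|}\bigr]e^{-0.45pm}\le(1+p/10)^{2m}e^{-0.45pm}\le e^{-pm/4},
\]
which is~\eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We start with the space. In an accurate execution, fewer than $40B$ leases are live whenever the while loop exits. By (F1), at most $40B$ items are ever stored. We let the algorithm give up, and answer $0$ to all queries, if it is about to store more. A residence has at most one live lease at a time, and no residence starts inside the while loop. So there are never more than $2B/L+40B$ timers, and the total space is $O(B)$ words.

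Every unit of $c_x$ is an occurrence of $x$, so the algorithm never overestimates. Let $\Delta=\Delta_k(f,B)$. If $\Delta=0$, there are at most $B$ distinct items. An accurate execution then never ticks, admits every item at once, and has no error.

Otherwise let $T$ be as in Lemma~\ref{lem:clock}. For large $C_0$, Lemmas~\ref{lem:timers} and~\ref{lem:clock} show that, except with probability $e^{-B/(C_0\log N)}$, the execution is accurate and the clock stays below $2T$. An occurrence of $x$ that is not included in $\tilde f_x$ was either missed or counted in a residence that ended by eviction. By (F2), the counts of such residences sum to less than $2T$. Hence
\[
f_x-\tilde f_x\le2T+\sum_{s=0}^{\log_2T}Y_{T/2^s}.
\]
Apply Lemma~\ref{lem:miss} with $t=T/2^s$ and $m_s=4(\lceil\lambda\rceil+s+2)t$. The probability that $Y_{T/2^s}>m_s$ for some $s$ is at most $\sum_{s\ge0}2e^{-k(\lambda+s+2)}\le e^{-\lambda k}$. Finally, $2T+\sum_sm_s=O(\lambda T)=O(\lambda\Delta)$.
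\end{proof}

\begin{remark}
A tick can be carried out in $O(B)$ time by scanning the table and the timers. On a stream of length $N'$ the leases have total length at most $2N'$, so an accurate execution has at most $N'/(5B)$ ticks. RMG therefore uses $O(1)$ amortized dictionary and word operations per element, for every $k$.
\end{remark}

\begin{corollary}\label{cor:upper}
\begin{enumerate}
\item[(a)] With $k=1$, RMG satisfies $\E[f_x-\tilde f_x]\le\min\{f_x,\ O(\Delta_1(f,B))+1/N\}$ for every item $x$.
\item[(b)] For $\eps,\delta\in[1/N,1/2]$, RMG with $O(\eps^{-2}\log(1/(\eps\delta))+\log^3N)$ counters has error at most $\eps\|f_{-1/\eps^2}\|_2$ on all items at once with probability $1-\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), integrate the bound of Theorem~\ref{thm:upper} over $\lambda$ and use that the error is at most $f_x\le N$. For (b), an item whose frequency is at most the stated error cannot violate it, and there are at most $2/\eps^2$ other items. Take $k=\ln(4/(\eps^2\delta))$ and let $B$ be a large multiple of $k/\eps^2+\log^3N$. Then use~\eqref{eq:tail} and a union bound.
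\end{proof}

\section{Matching Lower Bounds for Arbitrary Frequencies}\label{sec:lower}

We start with a lemma that turns a large cost into batches of items among which a heavy item can hide. It is used both for counter algorithms and for general algorithms.

\begin{lemma}\label{lem:batches}
Suppose that $B,\Delta\ge1$ and $\cost_k(f,\Delta)\ge36B$. Then there are disjoint sets of items $W_1,\dots,W_q$ and positive integers $g_1,\dots,g_q$ such that $f_y\ge g_b$ for all $y\in W_b$, and
\[
|W_b|\ge2B,\qquad \frac\Delta2\le\sum_bg_b\le\Delta,\qquad\sum_b\frac{B}{|W_b|}\le\frac k2.
\]
\end{lemma}
\begin{proof}
Put item $y$ in \emph{class $g$} if $g$ is the largest power of two that is at most $\min\{f_y,\Delta\}$. Give it the weight $w(g)=\min\{g/\Delta,kg^2/\Delta^2\}$. This is at least a quarter of its term in~\eqref{eq:cost}, so the total weight is at least $9B$.

Divide class $g$ into batches of size $\lceil2B\max\{1,\Delta/(kg)\}\rceil$ and one smaller remainder. A batch or remainder of class $g$ has weight at most $3Bg/\Delta$. The remainders thus have total weight at most $6B$, and the batches have total weight at least $3B$. Writing $g_b$ for the class of batch $b$, we get $\sum_bg_b\ge\Delta$.

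If some $g_b\ge\Delta/2$, keep only that batch. Otherwise add batches one at a time until the sum first reaches $\Delta/2$. In both cases the sum is at most $\Delta$. The last inequality follows from $B/|W_b|\le kg_b/(2\Delta)$.
\end{proof}

\subsection{Counter algorithms}

\begin{theorem}\label{thm:lower}
Let $k,\Delta\ge1$, and let $m\ge1$ be an integer such that $f_m\ge\Delta$ and $\cost_k(f,\Delta)\ge36B+m$. The following hold for every algorithm with $B$ counters.
\begin{enumerate}
\item[(a)] For some stream dominated by $f$ and some item, the error is at least $\Delta/4$ with probability at least $e^{-k}/2$.
\item[(b)] If $m\ge2e^k$, then on some stream dominated by $f$, the largest error is at least $\Delta/4$ with probability at least $1/2$.
\item[(c)] Suppose that the algorithm never overestimates, on any stream. Then there is a distribution on streams with frequency vector exactly $f$ under which each of the items $1,\dots,m$ has error at least $\Delta/2$ with probability at least $e^{-k}$.
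\end{enumerate}
\end{theorem}
\begin{proof}
Call the items $1,\dots,m$ \emph{heavy}, and apply Lemma~\ref{lem:batches} to the remaining items. Let $G=\sum_bg_b$, and choose an item $z_b\in W_b$ for each $b$. The \emph{reference stream} has $q$ phases. Phase $b$ lists the items of $W_b\cup\{1,\dots,m-1\}$ in an independent uniformly random order, and repeats each of them $g_b$ times in a row. The \emph{planted stream} is obtained by replacing every $z_b$ by the item $m$. Both streams are dominated by $f$, and the distribution of the planted stream is symmetric in the heavy items. We run the algorithm on both with the same coins.

Let $\mathcal H$ be the event that, for every $b$, the reference run does not store $z_b$ at the end of phase $b$. On $\mathcal H$, all equality tests have the same outcomes in the two runs. Indeed, by induction on $b$, the planted run does not store $m$ when phase $b$ begins, so $m$ is as new to it as $z_b$ is to the reference run. In particular, on $\mathcal H$ the planted run does not store $m$ at the end.

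Condition on the coins and on the positions of the items $1,\dots,m-1$. The items of $W_b$ occur only in phase $b$, so this fixes the outcomes of all tests in the reference run. It therefore fixes which of the $|W_b|$ remaining places in the list of phase $b$ hold items that are stored at the end of that phase. There are at most $B$ such places. The place of $z_b$ is uniform among the $|W_b|$ places, independently for different $b$. Since $1-z\ge e^{-2z}$ for $z\in[0,1/2]$,
\begin{equation}\label{eq:hide}
\Pr[\mathcal H\mid\text{coins, positions of }1,\dots,m-1]\ge\prod_b\Bigl(1-\frac{B}{|W_b|}\Bigr)\ge e^{-k}.
\end{equation}

For (a), note that on $\mathcal H$ the planted run gives item $m$ the same estimate as a fixed item that never occurs. One of the two then has error at least $G/2\ge\Delta/4$. The claim follows by averaging over the two items and over the stream.

For (b), let $\rho$ be the probability that the reference run stores all of $1,\dots,m-1$ at the end. This event is determined by the variables on which we conditioned in~\eqref{eq:hide}. So with probability at least $\rho e^{-k}$, item $m$ is the only heavy item that the planted run does not store at the end. By symmetry this probability is at most $1/m$. Hence $\rho\le e^k/m\le1/2$. With probability at least $1/2$, the reference run thus gives the same estimate to an item of frequency $G$ and to an item that never occurs.

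For (c), append to the planted stream a fixed suffix that brings its frequency vector up to $f$, and append the same suffix to the reference stream. On $\mathcal H$, the two runs enter the suffix with the same stored items and the same memory, so they give $m$ the same estimate. In the reference stream $m$ has frequency $f_m-G$, so this estimate is at most $f_m-\Delta/2$. The same argument applies with any heavy item in the role of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Theorem~\ref{thm:upper} with $\lfloor B/40\rfloor$ and $\lambda=3$. For large $C$ the failure probability is at most $e^{-k}/4$. Passing to a dominated stream cannot increase $\Delta_k$, and the error never exceeds $f_1$.

For the lower bound, let $\Delta=\min\{f_1,\Delta_k(f,37B)\}$. If $\Delta>0$, then $\Delta\ge1$ and $\cost_k(f,\Delta)\ge37B$, so Theorem~\ref{thm:lower}(a) applies with $m=1$.
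\end{proof}

The next corollary matches the weighted error that follows from Corollary~\ref{cor:upper}(a).

\begin{corollary}\label{cor:weighted}
Let $\Delta=\Delta_1(f,37B)$. Every algorithm with $B$ counters that never overestimates has expected weighted error $\Omega(\sum_if_i\min\{f_i,\Delta\})$ on some stream with frequency vector $f$.
\end{corollary}
\begin{proof}
We may assume that $\Delta>0$, so that $\cost_1(f,\Delta)=37B$. Let $m$ be the number of $i\le B$ with $f_i\ge\Delta$. Then
\[
\sum_if_i\min\{f_i,\Delta\}\le\Delta\sum_{i\le m}f_i+B\Delta^2+\sum_{i>B}f_i^2.
\]
If $m\ge1$, Theorem~\ref{thm:lower}(c) with $k=1$ gives a stream on which the expected weighted error is at least $1/(2e)$ times the first term. Items that are not stored must receive an estimate of at most $0$, so the weighted error is always at least the third term. The items $i>B$ contribute at least $36B$ to the cost, so the third term is at least $36B\Delta^2$.
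\end{proof}

\begin{remark}
For constant $\delta$, the first term in Corollary~\ref{cor:upper}(b) is optimal for counter algorithms. Take $m=\lfloor\eps^{-2}/50\rfloor$, $k=\ln(m/2)$ and an integer $\Delta\ge k$. Let $f$ consist of $m$ items of frequency $\Delta$ and $m\Delta^2$ items of frequency $1$. Then $\eps\|f\|_2<\Delta/4$ and $\cost_k(f,\Delta)=m+km$. By Theorem~\ref{thm:lower}(b), $\Omega(\eps^{-2}\log(1/\eps))$ counters are necessary.
\end{remark}

\subsection{General streaming algorithms}

We now allow any one-pass algorithm, with free access to a random string.

\begin{theorem}\label{thm:bits}
Let $k,\Delta,S\ge1$. Suppose that $f$ has $n$ nonzero entries, $f_1\ge\Delta$ and $\cost_k(f,\Delta)\ge4000S$, and that the universe has at least $100e^kn^2$ items. For every algorithm with $S$ bits of memory, there are a stream dominated by $f$ and an item on which the error is at least $\Delta/48$ with probability at least $e^{-k}/100$.
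\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:batches} with $B=100S$ to the items $2,\dots,n$. Put $w_b=|W_b|$ and $G=\sum_bg_b$. The query $x$ is uniform in the universe. Under the \emph{null distribution}, phase $b$ consists of $w_b$ independent uniform items, each repeated $g_b$ times. Under the \emph{planted distribution} we also draw independent uniform bits $\sigma_b$. If $\sigma_b=1$, a uniformly chosen one of the $w_b$ items is replaced by $x$. In both cases the items drawn, including $x$, are distinct except with probability $e^{-k}/100$. If they are distinct, the stream is dominated by $f$.

Let $M_b$ be the memory after phase $b$, and let $O$ consist of the random string, $x$ and $M_1,\dots,M_q$. Given the random string and $x$, let $\ell_b$ be the probability of the transition from $M_{b-1}$ to $M_b$ when $\sigma_b=1$, divided by its null probability. The planted distribution of $O$ has density
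\[
\Lambda=\prod_b\frac{1+\ell_b}{2}
\]
with respect to the null distribution. Under the planted distribution, $\Pr[\sigma_b=1\mid O]=\ell_b/(1+\ell_b)$.

For the moment, take expectations under the null distribution, so that $\E\ell_b=\E\Lambda=1$. The quantity $\E[\ell_b\ln\ell_b]$ is the mutual information between $M_b$ and a uniformly chosen item of phase $b$, given $M_{b-1}$ and the random string. The $w_b$ items are independent and $M_b$ has $S$ bits, so this is at most $S/w_b$. With $\psi(z)=z\ln z-z+1\ge0$, we get
\[
\E\psi(\ell_b)\le S/w_b\le1/200,\qquad\sum_b\E\psi(\ell_b)\le k/200.
\]

We draw two conclusions. First, comparing second derivatives shows that $\frac{z-1}{2}-\ln\frac{1+z}{2}\le\psi(z)$. Hence $\E[\Lambda-1-\ln\Lambda]\le k/200$. The variable $\Lambda-1-\ln\Lambda$ is nonnegative, and it is at least $k-1+e^{-k}\ge k/e$ when $\Lambda<e^{-k}$. So $\Pr[\Lambda<e^{-k}]\le e/200$. Second, $\psi(1/2)>1/7$, so $\Pr[\ell_b<1/2]\le7/200$. By Markov's inequality, $\sum_bg_b[\ell_b\ge1/2]\ge G/2$ except with probability $7/100$.

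If $\tilde f_x\ge G/24$ with null probability at least $1/2$, we are done by averaging, since $x$ does not occur when the items are distinct. Otherwise, with null probability at least $1/4$,
\[
\tilde f_x<G/24,\qquad\Lambda\ge e^{-k},\qquad\sum_bg_b[\ell_b\ge1/2]\ge G/2.
\]
This event depends only on $O$, and its planted probability is at least $e^{-k}/4$. For each $O$ in it, the variable $\sum_b\sigma_bg_b\in[0,G]$ has conditional mean at least $G/6$. It is therefore at least $G/12$ with conditional probability at least $1/12$. So the error on $x$ is at least $G/24\ge\Delta/48$ with planted probability at least $e^{-k}/48$. Subtracting the probability that the items are not distinct, and averaging, completes the proof.
\end{proof}

\subsection{Many confidence levels at once}

The parameter $k$ plays the role in RMG that the number of hash functions plays in CS. Since RMG never overestimates, several runs can be combined by taking the largest estimate. Runs with $k=1,2,4,\dots$ thus serve all $k\le K$ at once with $O(B\log K)$ counters. For some inputs this factor is necessary. Note that the streams in the next theorem have $\Delta_k(f,B)=O(\sqrt{kN/B})$.

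\begin{theorem}
Let $K\ge4$, and let $N$ be sufficiently large in terms of $B$ and $K$. Consider streams of length $N$ in which at most one item repeats. Suppose that for every $k\in[1,K]$, every such stream and every item, an algorithm with $B'$ counters has error greater than $\sqrt{kN/B}$ with probability less than $e^{-k}/2$. Then $B'=\Omega(B\log K)$.
\end{theorem}
\begin{proof}
Let $J$ be the set of powers of two $a$ for which $k_a=NB/(64a^2)$ lies in $[1,K]$. Then $|J|\ge\lfloor\log_4K\rfloor$. Suppose that $B'\le B|J|/256$. For large $N$, every $a\in J$ satisfies $2B'\le a\le N/8$.

Run the algorithm on $N$ distinct items. Let $d_i$ be the number of steps after which the $i$th item is in the table, and let $n_a$ be the number of $i$ with $d_i\ge a$. Then $\sum_{a\in J}an_a\le2\sum_id_i\le2B'N$. Fix $a\in J$ with $\E n_a\le2B'N/(a|J|)$.

Divide the stream into $\lfloor N/(2a)\rfloor$ blocks of length $2a$ and a remainder. In the first half of each block, replace the item at an independent uniform position by a new item $x$. If $d_i<a$ at every chosen position, then each copy of $x$ is discarded before its block ends. The run is then unchanged, and $x$ is not stored at the end. A half block has at most $B'\le a/2$ positions with $d_i\ge a$, since all their items are stored when it ends. By Jensen's inequality, the chosen positions avoid them with probability at least
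\[
\E e^{-2n_a/a}\ge\exp\Bigl(-\frac{4B'N}{a^2|J|}\Bigr)\ge e^{-k_a}.
\]
But $f_x>N/(4a)=2\sqrt{k_aN/B}$. So either $x$ or a fixed absent item has error greater than $\sqrt{k_aN/B}$ with probability at least $e^{-k_a}/2$, a contradiction.
\end{proof}

\section{Tight Bounds for Counter Algorithms with Zipfians}\label{sec:zipf}

The following theorem gives the last two rows of Table~\ref{tbl:results}.

\begin{theorem}\label{thm:zipf}
Let $f$ be Zipfian with $n\ge B^2$, and let $B$ and $k$ be as in Theorem~\ref{thm:main}. On streams dominated by $f$, the optimal error with $B$ counters is
\begin{enumerate}
\item[(a)] $\Theta(1/B)$ in expectation, for the worst item;
\item[(b)] $\Theta(\log(2k)/B)$ with probability $1-e^{-k}/4$, for the worst item;
\item[(c)] $\Theta(\log\log B/B)$ with probability $2/3$, for all items at once.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Delta=A/s$. If $s\ge1$ and $sk\le n$, then
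\[
\cost_k(f,\Delta)=\Theta\Bigl(s+\sum_{s<i\le sk}\frac si+\sum_{sk<i\le n}\frac{ks^2}{i^2}\Bigr)=\Theta(s\log(2k)),
\]
since the last sum is $O(s)$. Hence $\Delta_k(f,\Theta(B))=\Theta(A\log(2k)/B)$. Part (b) follows from Theorem~\ref{thm:main}. Part (a) follows from Corollary~\ref{cor:upper}(a) and from Theorem~\ref{thm:lower}(a) with $k=1$.

For the upper bound in (c), take $k=2\ln B$. Only the $B$ largest items can have error greater than $O(A/B)$, so a union bound over them suffices. For the lower bound, take $m=\lceil\sqrt B\rceil$, $k=\ln(m/2)$ and $s=C'B/\log\log B$ for a large constant $C'$. Then $f_m\ge A/s$ and $\cost_k(f,A/s)\ge36B+m$, so Theorem~\ref{thm:lower}(b) applies.
\end{proof}

The lower bounds also hold if the frequencies are promised to be within a factor of $2$ of $f$. It suffices to precede each hard stream by a Zipfian stream on new items, which a counter algorithm can simulate by itself.

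\begin{remark}
On Zipfians, one run with $k=1$ already has error $O(\lambda/B)$ with probability $1-e^{-\lambda}$, for all $1\le\lambda=O(B/\log N)$ simultaneously. The standard analysis of CS needs a different number of hash functions for each $\lambda$ to give this bound. Two runs, with $k=1$ and $k=2\ln B$, attain (a) and (c) together.
\end{remark}

\begin{remark}
We can also compare with learned algorithms. A perfect oracle for the $B$ heaviest items gives error $O(1/B)$ on all items: count those items exactly and answer $0$ for the others. By (c), doing without the oracle costs a counter algorithm a factor of $\Theta(\log\log B)$ over this bound.

For the objective of~\cite{AIV19}, Corollary~\ref{cor:upper}(a) gives $O(\frac{\log B}{B\log n})$ with no predictions. Learned CS with a perfect oracle has error $\Theta(\frac{\log(n/B)}{B\log n})$~\cite{AIV19}. The sketch of~\cite{ACN23} without predictions has error $O(\frac{\log B+\mathrm{poly}(\log\log n)}{B\log n})$.
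\end{remark}

\appendix

\section{Counter Algorithms for General Zipfians}\label{app:alpha}

Fix $\alpha>1/2$ with $\alpha\ne1$, and let $f_i=\lceil A/i^\alpha\rceil$ for $i\in[n]$, where $A\ge n^\alpha$. Errors are again in units of $A$. The standard bound for CS is $O((k/B)^\alpha)$, and for $\alpha<1$ the bound for MG is $O(n^{1-\alpha}/B)$.

\begin{theorem}
Let $n\ge B^2$, and let $B$ and $k$ be as in Theorem~\ref{thm:main}. Then
\[
\OPT_k(f,B)=\begin{cases}\Theta(k^{1-\alpha}/B^\alpha),&1/2<\alpha<1,\\ \Theta(1/B^\alpha),&\alpha>1.\end{cases}
\]
\end{theorem}
\begin{proof}
Write $\Delta=A/s^\alpha$. If $s\ge1$ and $sk^{1/\alpha}\le n$, then
\[
\cost_k(f,\Delta)=\Theta\Bigl(s+\sum_{s<i\le sk^{1/\alpha}}(s/i)^\alpha+k\sum_{sk^{1/\alpha}<i\le n}(s/i)^{2\alpha}\Bigr).
\]
The last term is $O(sk^{1/\alpha-1})$. The first two together are $\Theta(sk^{1/\alpha-1})$ if $\alpha<1$ and $\Theta(s)$ if $\alpha>1$. Set the cost equal to $\Theta(B)$, solve for $s$, and apply Theorem~\ref{thm:main}.
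\end{proof}

\section{Concentration Bounds}

We use the following standard form of the Chernoff--Hoeffding bound.

\begin{theorem}[see~\cite{Hoe63}]\label{thm:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,1]$, and let $\mu>0$. If $\E X\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\E X\ge4\mu$, then $\Pr[X\le2\mu]\le e^{-\mu/2}$.
\end{theorem}

\end{document}
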